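# A Sharp Threshold for the Convergence of weak-SINDy Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many test functions the weak-SINDy method needs in order to produce convergent surrogate models. We first relate its error to the angle between a polynomial library of degree $J$ and a polynomial test space of degree $K$. For scalar equations we then identify an explicit constant $\Lambda$ of the trajectory and show that (i) if $K/J$ stays above $\Lambda$, the surrogate error is asymptotically the best possible for the library, (ii) if $K/J$ stays below $\Lambda$, the method diverges for generic smooth dynamics, and (iii) in the nondegenerate case, the transition has width $J^{1/3}$ and is described by the Airy function. Above the threshold, we also bound the error of the surrogate solution on the whole time interval. Finally, we show for systems that no choice of $K$ in terms of $J$ prevents divergence, whereas a truncated solver converges with no relation between the two degrees.

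## 1. Introduction

Data-driven methods are often used to replace an unknown or expensive dynamical system by a simple one. The SINDy technique [6] does so by fitting the time derivative of an observed trajectory with a library of functions. Derivatives are hard to estimate from data, and the weak-SINDy technique of Messenger and Bortz [12] avoids them by integrating against test functions. A practitioner must therefore choose both the size of the library and the number of test functions.

Consistency results such as [13] for weak-SINDy and [18] for regularized SINDy keep the library fixed. For a surrogate model, however, the library has to grow. This case was analyzed by Russo and Laiu [14]. Let $\dot x=f(x)$ on $[a,b]$, and let $p^*_{J,K}$ be the weak-SINDy polynomial of degree $J$ obtained from test polynomials of degree $K$. Their main theorem [14, Section 3.1] states that

$$\|f\circ x-p^*_{J,K}\circ x\|_{L^2}\le C\|C_x\|\,J^{-m}\|f\|_{H^m}+CK^{-s}\big(\|f\circ x\|_{H^s}+\tilde C\big),\qquad s<\tfrac m2. \tag{1.1}$$

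It assumes that $x\in C^s$, that $C_x:g\mapsto g\circ x$ is bounded on $L^2$ and $H^s$, and that the weak-SINDy matrix has full column rank. We know of no sharper estimate for this method. To obtain the rate $J^{-m}$ from (1.1), one needs $K$ to grow faster than $J^2$. Moreover, $\tilde C$ is obtained by letting $K\to\infty$ at fixed $J$, and we will see that it cannot be taken independent of the two degrees.

Related questions arise in generalized sampling. There the error is governed by an angle between subspaces [1, 2], and recovering a polynomial of degree $J$ stably takes on the order of $J^2$ Fourier coefficients [1, 10]. Weak-SINDy differs in that the approximation space depends nonlinearly on the function being approximated. We also draw on the familiar principle that a change of variable multiplies local frequencies by its derivative. It underlies time warping in signal processing [8], and Wormell [17] used it in cosine coordinates to estimate Chebyshev matrices of transfer operators.

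This paper shows that the rate $J^{-m}$ is attained with $K$ proportional to $J$, and finds the exact constant of proportionality. Section 2 recalls the subspace formulation. Section 3 treats scalar ordinary differential equations (ODEs) and contains the main results. Theorem 3.6 removes the $K^{-s}$ terms from (1.1) above the critical ratio, and Theorem 3.9 proves divergence below it. Theorem 3.11 describes the transition, and Theorem 3.12 estimates the surrogate solution. Section 4 treats systems of ODEs, and Section 5 works out two examples.

## 2. A geometric formulation of weak-SINDy

In this section, we recall the method (Section 2.1), describe its error in terms of an angle (Section 2.2), and fix our assumptions (Section 2.3).

### 2.1. Review of the weak-SINDy technique

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([a,b])$. Let $\{\varphi_j\}$ be a basis of $\mathbb P_J$, the polynomials of degree at most $J$ in each state variable. Let $\{\psi_k\}_{k=0}^K$ be an orthonormal basis of $W_K$, the polynomials in $t$ of degree at most $K$, and let $\mathcal P_K$ be the orthogonal projection onto $W_K$.

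The method minimizes $\|\mathbf G\mathbf w-\mathbf b\|_2$, where

$$\mathbf G_{k,j}=\langle\varphi_j\circ x,\psi_k\rangle,\qquad \mathbf b_k=\langle \dot x,\psi_k\rangle=[x\psi_k]_a^b-\langle x,\dot\psi_k\rangle .$$

Equivalently, $p^*_{J,K}$ minimizes $\|\mathcal P_K(\dot x-p\circ x)\|$ over $p\in\mathbb P_J$. Systems are treated one component at a time. We set

$$V_J=\{p\circ x:p\in\mathbb P_J\},\qquad e_{J,K}=\|f\circ x-p^*_{J,K}\circ x\|,\qquad E_J=\operatorname{dist}(f\circ x,V_J).$$

No method using this library can have an error smaller than $E_J$.

### 2.2. The projection property and its constant

**Definition 2.1.** Let
$$\sigma_{J,K}=\max\{\|v-\mathcal P_Kv\|:v\in V_J,\ \|v\|=1\},\qquad \mu_{J,K}=(1-\sigma_{J,K}^2)^{-1/2}.$$

Choose an orthonormal basis $\{v_i\}$ of $V_J$ with $\langle\mathcal P_Kv_i,v_l\rangle=c_i^2\delta_{il}$ and $c_i\ge0$. Put $s_i=(1-c_i^2)^{1/2}$, so that $\sigma_{J,K}=\max s_i$. Define $y_i\in W_K^\perp$ and $z_i\in V_J^\perp$ by

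$$v_i-\mathcal P_Kv_i=s_iy_i,\qquad \mathcal P_Kv_i-c_i^2v_i=c_is_iz_i, \tag{2.1}$$

taking a vector to be zero when its scalar factor vanishes. Expanding inner products shows that the nonzero $y_i$ are orthonormal, and so are the nonzero $z_i$. For $c_i>0$ and $u\in L^2$,

$$c_i^{-2}\langle u,\mathcal P_Kv_i\rangle-\langle u,v_i\rangle=(s_i/c_i)\langle u,z_i\rangle. \tag{2.2}$$

The following lemma is due to Adcock, Hansen and Poon [2].

**Lemma 2.2.** Suppose $\sigma_{J,K}<1$, and let $\Pi u$ minimize $\|\mathcal P_K(u-v)\|$ over $v\in V_J$. Then $u-\Pi u\perp\mathcal P_KV_J$, and $\mu_{J,K}$ is the smallest constant such that
$$\|u-\Pi u\|\le\mu_{J,K}\operatorname{dist}(u,V_J)\quad\text{for all }u\in L^2 .$$
In particular, $E_J\le e_{J,K}\le\mu_{J,K}E_J$.

*Proof.* The normal equations express the orthogonality and give $\Pi u=\sum c_i^{-2}\langle u,\mathcal P_Kv_i\rangle v_i$. By (2.2),
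$$\|u-\Pi u\|^2=\operatorname{dist}(u,V_J)^2+\sum(s_i/c_i)^2\langle u,z_i\rangle^2.$$
Bessel's inequality in $V_J^\perp$ gives the bound. If $\sigma_{J,K}>0$, equality holds for $u=z_i$ with $c_i$ minimal. Otherwise it holds for every $u$. ∎

### 2.3. Assumptions and tools

In Section 3 and the appendices, we assume that

1. the integrals are exact and the least squares problem is not regularized,
2. the equation is scalar, and $f$ is continuous and has no zeros on $X=x([a,b])$.

For $m>1/2$, the second assumption follows from those of (1.1). Indeed, $f$ is then continuous. If $\dot x(t_0)=0$, intervals of length $\delta$ at $t_0$ have images of length $o(\delta)$, so $C_x$ is unbounded on $L^2$.

Constants $c,C>0$ may depend on the trajectory but never on $J$ or $K$. We use the following classical inequalities [5] for a polynomial $q$ of degree at most $n\ge1$ on a fixed interval $I$.

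- **Nikolskii and Markov:** $\|q\|_\infty\le Cn\|q\|_{L^2}$ and $\|q'\|_\infty\le Cn^2\|q\|_\infty$.
- **Chebyshev:** $|q|\le C\|q\|_{L^\infty(I)}$ within distance $n^{-2}$ of $I$.
- **Remez:** if $|q|\le1$ on $I$ outside a set of measure $\ell\le|I|/2$, then $\|q\|_\infty\le e^{Cn\sqrt\ell}$.

We also use the approximation estimate [7, Theorem 2.3]

$$\min_{\deg q\le n}\|u-q\|_{L^2(I)}\le Cn^{-m}\|u\|_{H^m(I)},\qquad m\ge0. \tag{2.3}$$

## 3. Analysis of weak-SINDy for scalar ODEs

The results of this section are stated in terms of one number.

**Definition 3.1.** The *critical ratio* of the trajectory is
$$\Lambda=\Lambda(x)=\sup_{a<t<b}\ |\dot x(t)|\left(\frac{(t-a)(b-t)}{(x(t)-x(a))(x(b)-x(t))}\right)^{1/2}.$$

Affine changes of time and state preserve $\Lambda$ and $\sigma_{J,K}$. In the proofs we therefore take $[a,b]=X=[-1,1]$ and $f>0$. Define $h:[0,\pi]\to[0,\pi]$ by

$$\cos h(\theta)=x(\cos\theta),$$

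and extend $h$ to an odd function with $h(\theta+2\pi)=h(\theta)+2\pi$. With $t=\cos\theta$,
$$h'(\theta)=\dot x(t)\sqrt{\frac{1-t^2}{1-x(t)^2}},$$
which tends to $\dot x(\pm1)^{1/2}$ as $t\to\pm1$. Hence $h\in C^1(\mathbb R)$, $h'>0$, and $\Lambda=\max h'<\infty$. Since $h'$ has mean one, $\Lambda\ge1$, with equality only for constant $f$.

If $f\in C^3(X)$, then $h\in C^3(\mathbb R)$. To see this near $0$, write $\sin(h/2)=\sin(\theta/2)\sqrt{g(\cos\theta)}$, where $g(t)=(1-x(t))/(1-t)$ is positive and $C^3$. The point $\pi$ is symmetric.

We first note that the rank assumption of [14] holds automatically.

**Lemma 3.2.** If $x$ is strictly monotone and $K\ge J$, then $\mathbf G$ has full column rank and $\sigma_{J,K}<1$.

*Proof.* For $0\ne p\in\mathbb P_J$, the function $p\circ x$ changes sign at most $J$ times. Some nonzero $\psi\in W_J$ has exactly the same sign changes, and then $\langle p\circ x,\psi\rangle\neq0$. ∎

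### 3.1. Convergence above the critical ratio

We start with an explicit bound that is valid for all degrees.

**Proposition 3.3.** For all $J$ and $K$,
$$\sigma_{J,K}^2\le\Lambda^2\,\frac{\max_X|f|}{\min_X|f|}\cdot\frac{J(J+1)}{(K+1)(K+2)}.$$

*Proof.* The Legendre polynomials diagonalize the form $\int(1-t^2)\dot v^2dt$, with eigenvalues $k(k+1)$. Thus, for $v=p\circ x\in V_J$,
$$(K+1)(K+2)\|v-\mathcal P_Kv\|^2\le\int(1-t^2)\dot v^2dt\le\Lambda^2\int(1-y^2)p'(y)^2\frac{dy}{f(y)}\le\frac{\Lambda^2J(J+1)}{\min f}\int p^2dy.$$
Finally, $\int p^2dy\le(\max f)\|v\|^2$. ∎

Reaching the exact threshold requires a finer estimate.

**Proposition 3.4.** There is a constant $C$ such that the following hold as $J\to\infty$, uniformly in $K\ge J$.

(i) For each fixed $M\ge1$, $\ \sigma_{J,K}\le C\exp\big(-M(K-\Lambda J)/J\big)+o(1)$.

(ii) If $f\in C^3(X)$, then $\ \sigma_{J,K}\le C\exp\big(-(K-\Lambda J)/J^{1/3}\big)+o(1)$.

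*Proof.* See Appendix A. ∎

For the converse we use a wave packet of width $1/J$. Packets of this type are standard; see, for example, [11, Section 2].

**Proposition 3.5.** If $K=K(J)$ and $\limsup K/J<\Lambda$, then $\sigma_{J,K}\to1$.

*Proof.* Choose $\theta_0\in(0,\pi)$ and $\varepsilon>0$ such that $\lambda=h'(\theta_0)$ satisfies $K<(1-\varepsilon)\lambda J$ for large $J$. Let $\beta\ne0$ be a real Schwartz function whose Fourier transform is supported in $1-\varepsilon\le|\xi|\le1$. By Poisson summation,
$$T(\vartheta)=\sum_{\pm}\sum_{l\in\mathbb Z}\beta\big(J(\pm\vartheta-h(\theta_0)+2\pi l)\big)$$
is an even trigonometric polynomial of degree at most $J$. Hence $T(h(\theta))=v(\cos\theta)$ for some $v\in V_J$.

Put $B(\theta)=\beta(J\lambda(\theta-\theta_0))$, and fix a compact interval $I\subset(0,\pi)$ with $\theta_0$ in its interior. The substitution $\theta=\theta_0+u/J$ and dominated convergence give
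$$\|v\|\ge cJ^{-1/2},\qquad \|T(h(\theta))\sin\theta-B(\theta)\sin\theta_0\|_{L^2(I)}=o(J^{-1/2}).$$
The $L^1$ norms of $T\circ h$ on $[0,\pi]\setminus I$ and of $B$ on $\mathbb R\setminus I$ decay faster than any power of $J$.

Let $\psi\in W_K$ have norm one, and put $\Psi=\psi\circ\cos$. Then $\|\Psi\|_{L^2(I)}\le C$ and $\|\Psi\|_\infty\le CJ$. Also $\int_{\mathbb R}B\Psi=0$, since $B$ and $\Psi$ have disjoint spectra. Therefore
$$\langle v,\psi\rangle=\int_0^\pi T(h)\Psi\sin\theta\,d\theta=o(J^{-1/2})$$
uniformly in $\psi$. This says that $\|\mathcal P_Kv\|=o(\|v\|)$. ∎

Combining these estimates gives the convergence theorem.

**Theorem 3.6.** Let $f$ be continuous and nonvanishing on $X$, and let $K=K(J)\ge J$.

(i) If $\liminf K/J>\Lambda$, then $\mu_{J,K}\to1$, and so
$$E_J\le\|f\circ x-p^*_{J,K}\circ x\|\le(1+o(1))\,E_J\longrightarrow0 .$$
If moreover $f\in H^m(X)$ for some $m>0$, then
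$$\|f\circ x-p^*_{J,K}\circ x\|\le CJ^{-m}\|f\|_{H^m(X)}\quad\text{for all large }J.$$

(ii) If $\limsup K/J<\Lambda$, then $\mu_{J,K}\to\infty$.

*Proof.* For (i), let $J\to\infty$ and then $M\to\infty$ in Proposition 3.4(i), and apply Lemma 2.2. Since $E_J\le(\min|f|)^{-1/2}\operatorname{dist}_{L^2(X)}(f,\mathbb P_J)$, we have $E_J\to0$, and the rate follows from (2.3). Part (ii) is Proposition 3.5. ∎

### 3.2. Divergence below the critical ratio

Theorem 3.6(ii) does not by itself imply divergence. The method applies $\Pi$ only to the function $\dot x$, and changing this function also changes $\Pi$. We therefore construct trajectories for which a very inaccurate polynomial solves the weak-SINDy equations exactly.

Let $\mathcal D=\{x\in C^\infty([a,b]):\dot x>0\}$, with the $C^\infty$ topology. Every $x\in\mathcal D$ solves the ODE with the smooth positive dynamics $f=\dot x\circ x^{-1}$.

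**Lemma 3.7.** Let $x_0\in\mathcal D$ be analytic, and let $1\le\rho<\Lambda(x_0)$. There are $t_0\in(a,b)$, $c_0>0$ and polynomials $q=q_J\in\mathbb P_J$ such that, for large $J$:

(a) $\|q\circ x_0\|\ge c/J$;

(b) for each $\delta>0$, $|q(x_0(t))|\le Ce^{-c_1J}$ when $|t-t_0|\ge\delta$, where $c_1=c_1(\delta)>0$;

(c) $\|\mathcal P_K(q\circ x_0)\|\le e^{-c_0J}$ for all $K\le\rho J$.

*Proof.* Choose $\lambda<\Lambda(x_0)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\lambda>\rho$. Choose a compact interval $I\subset(0,\pi)$, with midpoint $\theta_0$, on which $h'>\lambda$. Put $t_0=\cos\theta_0$, $n=\lfloor\varepsilon J\rfloor$, and
$$B(\vartheta)=z^{J-n}\Big(\frac{1+z}2\Big)^n\ \text{ with } z=e^{i(\vartheta-h(\theta_0))},\qquad q(\cos\vartheta)=\operatorname{Re}\big(B(\vartheta)+B(-\vartheta)\big).$$
On the closed unit disk, $|1+z|/2<1$ except at $z=1$. This gives (b). It also gives $q(x_0(t_0))\to1$, so (a) follows from Nikolskii's inequality.

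For $\psi\in W_K$,
$$\langle q\circ x_0,\psi\rangle=\operatorname{Re}\int_{-\pi}^{\pi}B(h(\theta))\,\psi(\cos\theta)\,|\sin\theta|\,d\theta .$$
The integrand extends analytically to a neighborhood of $I$. Replace $I$ by a fixed arc in the upper half-plane with the same endpoints, so close to $I$ that $\operatorname{Im}h(\zeta)\ge\lambda\operatorname{Im}\zeta$ on it.

Bernstein's growth estimate gives $|\psi(\cos\zeta)|\le e^{K\operatorname{Im}\zeta}\|\psi\|_\infty$. Since $(J-n)\lambda\ge K$, it follows that $|z^{J-n}\psi(\cos\zeta)|\le\|\psi\|_\infty$ on the whole new contour, where $z=e^{i(h(\zeta)-h(\theta_0))}$. On this compact contour $|z|\le1$ and $z\neq1$. The integral is therefore at most $C(1-c)^n\|\psi\|_\infty$ in modulus, and (c) follows from Nikolskii's inequality. ∎

**Proposition 3.8.** Let $x_0\in\mathcal D$ solve $\dot x_0=f_0(x_0)$ with $f_0$ a polynomial, and let $1\le\rho<\Lambda(x_0)$. There is $\gamma>0$ with the following property. For all large $J$ and all $J\le K\le\rho J$, there exists $x\in\mathcal D$ such that
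$$\|x-x_0\|_{C^k}\le C_ke^{-\gamma J}\ \text{ for every }k,\qquad e_{J,K}(x)\ge e^{\gamma J}.$$
Moreover, the least squares residual $\mathbf G\mathbf w-\mathbf b$ for $x$ is zero.

*Proof.* Take $q$, $t_0$ and $c_0$ from Lemma 3.7. We first match the moments of $q\circ x_0$ by a function that vanishes near $t_0$.

Let $\chi$ be smooth with $0\le\chi\le1$, equal to $0$ for $|t-t_0|\le\delta$ and to $1$ for $|t-t_0|\ge2\delta$. Any $\psi\in W_K$ satisfies $\psi^2\le\delta^{-1}\int\chi\psi^2$ outside a set of measure at most $5\delta$. The Remez inequality then gives
$$\langle\mathcal P_K(\chi\psi),\psi\rangle=\int\chi\psi^2\ge\tfrac\delta2e^{-CK\sqrt\delta}\|\psi\|^2 .$$
Fix $\delta$ so small that $[t_0-2\delta,t_0+2\delta]\subset(a,b)$ and the right side is at least $e^{-c_0J/4}\|\psi\|^2$ for large $J$. By Lemma 3.7(c) and the Nikolskii and Markov inequalities, there is $g=\chi\psi$ with
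$$\mathcal P_Kg=\mathcal P_K(q\circ x_0),\qquad\|g\|_{C^k}\le C_ke^{-c_0J/2}. \tag{3.1}$$

Put $\gamma=\min(c_0/6,c_1(\delta)/3)$, $A=e^{2\gamma J}$, and $p=f_0+Aq\in\mathbb P_J$. Let $Y$ be the image under $x_0$ of $\{|t-t_0|\ge\delta\}$, which is a union of two intervals. By Lemma 3.7(b) and the Markov and Chebyshev inequalities, each derivative of $p$ is bounded on the $J^{-2}$-neighborhood of $Y$, uniformly in $J$.

Now solve, in both time directions,
$$\dot z=p(x_0+z)-p(x_0)+Ag,\qquad z(t_0)=0 .$$
By uniqueness, $z=0$ for $|t-t_0|\le\delta$. Elsewhere, $|\dot z|\le C|z|+Ce^{-\gamma J}$ as long as $|z|\le J^{-2}$. By Gronwall's inequality, for large $J$ the solution exists on $[a,b]$ and satisfies $|z|\le Ce^{-\gamma J}$. Writing $p(x_0+z)-p(x_0)=z\int_0^1p'(x_0+uz)\,du$ and differentiating repeatedly gives $\|z\|_{C^k}\le C_ke^{-\gamma J}$.

Thus $x=x_0+z$ lies in $\mathcal D$ for large $J$, and
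$$\dot x-p\circ x=A(g-q\circ x_0).$$
By (3.1), this function is orthogonal to $W_K$. So the residual of $p$ is zero, and $p=p^*_{J,K}$ by Lemma 3.2. Finally,
$$e_{J,K}(x)\ge A\big(c/J-Ce^{-c_0J/2}\big)\ge e^{\gamma J}.\qquad∎$$

**Theorem 3.9.** Let $K(J)\ge J$ and $\rho=\liminf K(J)/J<\infty$. For every $x$ in a residual subset of the nonempty open set $\mathcal D_\rho=\{x\in\mathcal D:\Lambda(x)>\rho\}$,
$$\|f\circ x-p^*_{J,K(J)}\circ x\|>e^{J/\log J}\quad\text{for infinitely many }J .$$

*Proof.* The set $\mathcal D_\rho$ is open because $\Lambda$ is a supremum of continuous functions of $x$. It is nonempty because $\Lambda(-e^{-\omega t})^2\ge\omega(b-a)$ for $\omega>0$.

For $n\ge2$, let $O_n$ be the set of $x\in\mathcal D_\rho$ for which the inequality holds for some $J\ge n$. By Lemma 3.2, each $e_{J,K}$ is continuous on $\mathcal D$, so $O_n$ is open.

Trajectories with polynomial dynamics are dense in $\mathcal D$. Indeed, one can extend $f$ smoothly to a larger interval, approximate it there in $C^k$ by polynomials, and keep the initial value. Each such trajectory $x_0\in\mathcal D_\rho$ lies in the closure of $O_n$, by Proposition 3.8 applied with a ratio strictly between $\rho$ and $\Lambda(x_0)$. Hence $O_n$ is dense in $\mathcal D_\rho$, and $\bigcap_n O_n$ is the required set. By Baire's theorem it is dense. ∎

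**Remark 3.10.** Every $x\in\mathcal D$ satisfies the hypotheses of (1.1) for all $m$ and all $K\ge J$. So (1.1) cannot hold with constants independent of $J$ and $K$ unless a further condition links the two degrees. Theorems 3.6 and 3.9 also show that a rule $K(J)\ge J$ gives convergence for *every* smooth nonvanishing $f$ if and only if $K(J)/J\to\infty$.

### 3.3. Behavior at the critical ratio

It remains to consider $K/J\to\Lambda$. Let $\alpha(\tau)$ be the norm of the integral operator $\mathcal A_\tau$ on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(\tau+\xi+\eta)$. The square of this operator has the Airy kernel of [16].

**Theorem 3.11.** Let $f\in C^3(X)$. Suppose that $h'$ attains its maximum on $\mathbb R/2\pi\mathbb Z$ only at $\theta_1,\dots,\theta_n$, and that $\kappa_\nu=-h'''(\theta_\nu)/2>0$ for each $\nu$. If $K\ge J$ and $(K-\Lambda J)/J^{1/3}\to\tau\in\mathbb R$, then
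$$\mu_{J,K}\longrightarrow\Big(1-\max_\nu\alpha\big(\tau\kappa_\nu^{-1/3}\big)^2\Big)^{-1/2}\in(1,\infty).$$
The limit of $\mu_{J,K}$ is $1$ if $\tau=+\infty$, and it is $\infty$ if $\tau=-\infty$. For $K=\lceil\Lambda J\rceil$, the limit does not depend on the dynamics, and
$$\|f\circ x-p^*_{J,K}\circ x\|\le1.016\,E_J\quad\text{for all large }J.$$

*Proof.* See Appendix B. ∎

### 3.4. Error estimates for the surrogate solution

In [14, Section 3.2], the solution error is bounded by a multiple of $e_{J,K}$ on an interval whose length depends on the Lipschitz constant of $p^*_{J,K}$. A duality argument of Aubin–Nitsche type gives a higher order on all of $[a,b]$.

**Theorem 3.12.** Let $f\in H^m(X)$ with $m>1$, and let $\liminf K/J>\Lambda$. For large $J$, the solution of $\dot{\hat x}=p^*_{J,K}(\hat x)$, $\hat x(a)=x(a)$, exists on $[a,b]$ and satisfies
$$\|x-\hat x\|_{L^\infty([a,b])}\le CJ^{-m-1/2},\qquad|x(b)-\hat x(b)|\le CJ^{-2m}.$$

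*Proof.* Write $p=p^*_{J,K}$ and $r=(f-p)\circ x$. By Theorem 3.6, both $\|r\|$ and $\|f-p\|_{L^2(X)}$ are $O(J^{-m})$. Telescope $f-p$ through the best approximations of degrees $J,2J,4J,\dots$ and apply Nikolskii's inequality to each difference. This gives $\|f-p\|_{L^\infty(X)}\le CJ^{1-m}$, so $c\le p\le C$ on $X$ for large $J$.

The surrogate thus reaches the state $x(t)$ at time $t+\Delta(t)$, where
$$\Delta(t)=\int_{-1}^{x(t)}\Big(\frac1p-\frac1f\Big)dy=\langle r,g_t\rangle+\int_{-1}^{x(t)}\frac{(f-p)^2}{f^2p}\,dy,\qquad g_t=\frac{\mathbf 1_{[-1,t]}}{f\circ x}.$$
The last integral is $O(J^{-2m})$. Since $r\perp\mathcal P_KV_J$,
$$|\langle r,g_t\rangle|\le\|r\|\big(\operatorname{dist}(g_t,W_K)+\operatorname{dist}(g_t,V_J)\big).$$

We have $1/f\in H^m(X)$. By Sobolev embedding, $x$ is a diffeomorphism of Hölder class $C^\beta$ for some $\beta>m$, so also $g_1\in H^m([-1,1])$. By (2.3), both distances are $O(J^{-m})$ when $t=1$.

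For general $t$, replace the indicator by a linear ramp of width $1/J$. This changes $g_t$ by $O(J^{-1/2})$ in $L^2$. The resulting function has $H^1$ norm $O(J^{1/2})$ in both the time and the state variable. By (2.3), both distances are $O(J^{-1/2})$, uniformly in $t$. Hence
$$|\Delta(t)|\le CJ^{-m-1/2},\qquad|\Delta(1)|\le CJ^{-2m}.$$

The surrogate stays in $X$ until time $1+\Delta(1)$. If this time is less than $1$, the remaining time is $o(J^{-2})$, and $|p|\le C$ within distance $J^{-2}$ of $X$ by Chebyshev's inequality. So $\hat x$ exists, with bounded speed, up to time $\max(1,1+\Delta(1))$. Therefore $|x(t)-\hat x(t)|=|\hat x(t+\Delta(t))-\hat x(t)|\le C|\Delta(t)|$. ∎

## 4. Analysis of weak-SINDy for ODE systems

We now consider $\dot{\mathbf x}=f(\mathbf x)$ in $\mathbb R^N$. The extension of (1.1) in [14, Section 4.1] assumes that $C_{\mathbf x}$ is bounded on $L^2$ of a box. For $N\ge2$ this assumption cannot hold, since a $C^1$ curve has measure zero. We show that no rule $K(J)$ ensures convergence (Section 4.1), and then restore convergence by modifying the solver (Section 4.2).

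### 4.1. Divergence of the unregularized method

Smooth embedded curves form an open subset of $C^\infty([a,b];\mathbb R^N)$, and each is a trajectory of a smooth vector field. Here $e_{J,K}$ denotes the error in the first component.

**Theorem 4.1.** Let $N\ge2$, let $K(J)$ be any rule with $K(J)+1\ge(J+1)^N$, and let $M_J$ be any sequence of numbers. For a residual set of smooth embedded curves, $\mathbf G$ has full column rank for every $J$, and $e_{J,K(J)}>M_J$ for infinitely many $J$.

*Proof.* Identify $\mathbf G$ with the map $G_{\mathbf x}:\mathbb P_J\to W_K$, $p\mapsto\mathcal P_K(p\circ\mathbf x)$. Call $\mathbf x$ *free* if no nonzero polynomial in $(t,\mathbf x(t))$ vanishes identically. If $\mathbf x^0$ is a polynomial curve and $\omega_1,\dots,\omega_N$ are rationally independent, then
$$\mathbf x^\varepsilon=\mathbf x^0+\varepsilon^2(e^{\omega_1t},\dots,e^{\omega_Nt}),\qquad\varepsilon>0,$$
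is free on every subinterval. In particular, free curves are dense.

*Claim.* If $\mathbf x$ is free, every linear map near $G_{\mathbf x}$ that sends $1$ to $1$ equals $G_{\mathbf x+\mathbf z}$ for some small $\mathbf z\in C_c^\infty((a,b);\mathbb R^N)$.

By the inverse function theorem on a finite-dimensional space of perturbations, it suffices to show that $\mathbf z\mapsto(G_{\mathbf x+\mathbf z}\,\mathbf y^{\mathbf j})_{\mathbf j\ne0}$ has surjective differential at $0$. Suppose that a family $(\psi_{\mathbf j})_{\mathbf j\neq0}$ in $W_K$ is orthogonal to its range. Then $Q(t,\mathbf y)=\sum_{\mathbf j\ne0}\psi_{\mathbf j}(t)\mathbf y^{\mathbf j}$ satisfies $\nabla_{\mathbf y}Q(t,\mathbf x(t))=0$. Freeness forces $Q=0$, which proves the claim.

The claim shows that full rank is a dense condition for each $J$, and it is clearly open. Where it holds, $e_{J,K}$ is continuous. By Baire's theorem, it remains to approximate any polynomial curve $\mathbf x^0$ with $\deg x^0_1\ge2$ by curves that have full rank and $e_{J,K}>M_J$, for an arbitrarily large $J$.

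Let $q(y_1,y_2)\neq0$ be a polynomial of least degree that vanishes on $\mathbf x^0$. It depends on $y_2$, because $x_1^0$ is not constant. By minimality, $\partial_2q\circ\mathbf x^0$ has no zeros on some open interval $I$. Fix $J\ge\deg q$ with $K=K(J)\ge\deg x_1^0$. The map $\mathcal P_K:C_c^\infty(I)\to W_K$ is onto and has a nontrivial kernel. So there is $g\in C_c^\infty(I)$ with
$$\mathcal P_Kg=\dot x_1^0,\qquad\|g-\dot x_1^0\|>M_J .$$

Put $p=q/\varepsilon$, so that $p\circ\mathbf x^\varepsilon=O(\varepsilon)$. Using a fixed right inverse of $\mathcal P_K$, choose $g_\varepsilon\to g$ in $C_c^\infty(I)$ with $\mathcal P_Kg_\varepsilon=\mathcal P_K(\dot x_1^\varepsilon-p\circ\mathbf x^\varepsilon)$. By the implicit function theorem, we can change the second component of $\mathbf x^\varepsilon$ on the support of $g_\varepsilon$, by $O(\varepsilon)$ in every $C^k$, to obtain a curve $\mathbf x$ with $q\circ\mathbf x=q\circ\mathbf x^\varepsilon+\varepsilon g_\varepsilon$. This curve is free, since it agrees with $\mathbf x^\varepsilon$ on an interval. For small $\varepsilon$,
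$$\mathcal P_K(\dot x_1-p\circ\mathbf x)=0,\qquad\|\dot x_1-p\circ\mathbf x\|>M_J. \tag{4.1}$$

The images of $1,y_1,p$ under $G_{\mathbf x}$ are close to the linearly independent polynomials $1,x_1^0,\dot x_1^0$. Hence there are injective maps arbitrarily close to $G_{\mathbf x}$ that agree with it on $1,y_1,p$. By the claim, we may write such a map as $G_{\mathbf x+\mathbf z}$. Then $\mathcal P_Kz_1=0$, and integration by parts gives $\mathcal P_K\dot z_1=0$. Thus (4.1) persists for $\mathbf x+\mathbf z$, and $p$ is now the unique weak-SINDy solution. ∎

### 4.2. Convergence of a truncated method

The remedy is to discard the directions of $V_J$ that the test functions detect poorly. Truncated singular value decompositions are a standard tool in generalized sampling [3], and the basis $\{v_i\}$ is used for data assimilation in [4]. In this basis, one fixed cutoff serves all trajectories and all degrees.

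**Definition 4.2.** Let $u=f_l\circ\mathbf x$ be a component of $\dot{\mathbf x}$. A *truncated surrogate* is a polynomial $p^\sharp\in\mathbb P_J$ with
$$p^\sharp\circ\mathbf x=\sum_{c_i^2\ge1/3}c_i^{-2}\langle u,\mathcal P_Kv_i\rangle v_i .$$

It is computed by orthonormalizing the library along the trajectory and discarding the singular values of $\mathbf G$ below $1/\sqrt3$. No derivatives of the data are needed. When $\mu_{J,K}^2\le3$, nothing is discarded.

**Theorem 4.3.** For every $N\ge1$, every $C^1$ trajectory, and all $J$ and $K$,
$$\|u-p^\sharp\circ\mathbf x\|^2\le3\operatorname{dist}(u,V_J)^2+2\operatorname{dist}(u,W_K)^2 .$$
The same bound holds for any finite-dimensional test space in place of $W_K$. If $m\ge1$ is an integer and $f$ is $C^m$ on a closed box containing the trajectory, then for $J,K\ge1$,
$$\|f_l\circ\mathbf x-p^\sharp\circ\mathbf x\|\le C(J^{-m}+K^{-m}).$$

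*Proof.* The squared error is $\operatorname{dist}(u,V_J)^2$ plus the squared errors of the coefficients in the basis $\{v_i\}$. If $c_i^2\ge1/3$, then by (2.2) the $i$-th term is at most $2\langle u,z_i\rangle^2$. If $c_i^2<1/3$, adding the identities (2.1) gives $s_iv_i=y_i+c_iz_i$. The $i$-th term is then
$$\langle u,v_i\rangle^2\le\frac{1+c_i^2}{1-c_i^2}\big(\langle u,y_i\rangle^2+\langle u,z_i\rangle^2\big)\le2\langle u,y_i\rangle^2+2\langle u,z_i\rangle^2 .$$
Sum over $i$ and apply Bessel's inequality in $V_J^\perp$ and $W_K^\perp$. For the last statement, Jackson's theorem on the box gives a uniform approximation of $f_l$ from $\mathbb P_J$ with error $O(J^{-m})$, and (2.3) applies to $u\in C^m([a,b])$. ∎

For $N=1$, this theorem and (2.3) give (1.1) for the truncated method with $\tilde C=0$, with no rank assumption and without the restriction $s<m/2$.

## 5. Examples

### 5.1. A smooth scalar ODE

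The first test problem of [14] is $\dot x=e^{-2x}$, $x(0)=0$, on $[0,1]$. Put $u=2t+1$ and $\ell(w)=\int_0^1w^\beta d\beta$. The square of the expression in Definition 3.1 equals $\ell(1/u)\,\ell(3/u)$, which has a negative derivative in $u$. Hence
$$\Lambda=\sqrt{2/\ln3}\approx1.349,$$
and the maximum of $h'$ is nondegenerate. By Theorem 3.11, the choice $K=\lceil\Lambda J\rceil$ is eventually within $1.6\%$ of the best approximation error.

This example does not reveal the instability at $K=J$. In that case the error function is orthogonal to $W_J$, so $p^*_{J,J}$ interpolates $f$ at $J+1$ points of $X$. The interpolation remainder gives $e_{J,J}\le(\ln3)^{J+1}/(J+1)!$, in agreement with the convergence observed in [14].

### 5.2. An explicit divergent example

Divergence can be computed in closed form if we allow $f$ to vanish at an endpoint. Let $x=t^2$ on $[0,1]$, so that $f(y)=2\sqrt y$, and take $K=J$. The error $r(t)=2t-p^*_{J,J}(t^2)$ is orthogonal to $W_J$. This determines the zeros of the rational function
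$$\int_0^1r(t)t^z\,dt=r(1)\,\frac{\prod_{k=0}^J(z-k)}{(z+2)\prod_{j=0}^J(z+2j+1)} .$$
Its residue at $z=-2$ is $2$, so $|r(1)|=2\,(2J-1)!!/(J+2)!$. Nikolskii's inequality then gives $e_{J,J}\ge c\,2^JJ^{-7/2}$.

## 6. Conclusions

For scalar ODEs with polynomial test functions, the convergence of weak-SINDy is governed by the critical ratio $\Lambda$. Above this ratio, the method is asymptotically as accurate as its library allows, and for $f\in H^m$ with $m>1$ the surrogate solution converges at a higher order. Below it, full column rank and a zero residual do not exclude exponentially large errors. For systems, no rule for the number of test functions suffices, and a fixed truncation restores convergence of the dynamics along the trajectory. We have not treated noisy data, quadrature errors, or the surrogate solutions of systems.

## Appendix A. Proof of Proposition 3.4

We smooth $h$ at a small scale $\delta$ and estimate the resulting functions on the line $\operatorname{Im}\zeta=\delta$. Throughout, $1/J\le\delta\le\delta_0$ for a small fixed $\delta_0$, and constants do not depend on $\delta$. Put
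$$\|F\|_*^2=\tfrac12\int_{-\pi}^\pi|F|^2|\sin\theta|\,d\theta,$$
so that $\|u\|=\|u\circ\cos\|_*$. Let $v=p\circ x\in V_J$ have norm one, and put $T=p\circ\cos$. Then $v\circ\cos=T\circ h$ and $\|T\|_*\le C$. The Legendre form used in Proposition 3.3 gives $\|T'\|_*\le CJ$.

**Step 1: smoothing.** Let $\phi(u)=(8\pi)^{-1/2}(3-u^2)e^{-u^2/2}$. Its integral is one, and its moments of orders one to three vanish. Define
$$h_\delta(\zeta)=\delta^{-1}\int_{\mathbb R}h(u)\,\phi\big((u-\zeta)/\delta\big)\,du .$$
This function is entire, odd and real on $\mathbb R$, and $h_\delta(\zeta+2\pi)=h_\delta(\zeta)+2\pi$. For $\eta\in\{0,1\}$ and $0\le k\le3$,
$$h_\delta(\theta+i\delta\eta)=\int h(\theta+\delta u)\,\phi(u-i\eta)\,du,\qquad\int u^k\phi(u-i\eta)\,du=(i\eta)^k.$$
Suppose $h\in C^r$ with $r\in\{1,3\}$. Taylor's formula gives, uniformly in $\theta$ as $\delta\to0$,
$$h_\delta(\theta+i\delta\eta)=\sum_{k=0}^r\frac{h^{(k)}(\theta)}{k!}(i\delta\eta)^k+o(\delta^r),\qquad h_\delta'(\theta+i\delta\eta)=h'(\theta)+o(1). \tag{A.1}$$

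Every convex combination $g$ of $h$ and $h_\delta$ is therefore a diffeomorphism of $[0,\pi]$ with $c\le g'\le C$. Hence $\sin g(\theta)$ is comparable to $\sin\theta$, and $\|T'\circ g\|_*\le C\|T'\|_*$. Put $F=T\circ h_\delta$. Integrating along the segment from $h$ to $h_\delta$ gives
$$\|T\circ h-F\|_*\le CJ\|h-h_\delta\|_\infty . \tag{A.2}$$

**Step 2: growth off the real axis.** The function
$$H(z)=z^Jp\big((z+z^{-1})/2\big)(1-z^2)^{1/2}$$
lies in the Hardy space $H^2$ of the unit disk, with norm at most $C\|T\|_*$. By (A.1), the curve $z(\theta)=e^{ih_\delta(\theta+i\delta)}$ lies in the open disk and winds once around the origin, with angular speed at least $c$. The radial maximal function of an $H^2$ function has $L^2$ norm bounded by a constant times its $H^2$ norm [9, Chapter 1]. Thus $\int_{-\pi}^\pi|H(z(\theta))|^2d\theta\le C$.

By (A.1) again, $|1-z(\theta)^2|\ge c\delta$ and $|1-z(\theta)^2|\ge c|\sin\theta|-C\delta$. Together these give $|1-z(\theta)^2|\ge c\,w(\theta)$, where $w(\theta)=|\sin\theta|+\delta$. Setting $b_\delta=\max_\theta\operatorname{Im}h_\delta(\theta+i\delta)$, we obtain
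$$\int_{-\pi}^\pi|F(\theta+i\delta)|^2w(\theta)\,d\theta\le Ce^{2Jb_\delta}. \tag{A.3}$$

**Step 3: removing high frequencies.** Write $F(\theta)=\sum_k\hat F_ke^{-ik\theta}$, where $\hat F_k=\hat F_{-k}\in\mathbb R$. Fix a smooth real function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and set
$$R(\theta)=\sum_k\chi\big(\delta(k-K)\big)\hat F_ke^{-ik\theta}.$$
Since $\delta K\ge1$, the function $F(\theta)-R(\theta)-R(-\theta)$ equals $\psi(\cos\theta)$ for some $\psi\in W_K$.

The function $\chi(\xi)e^{-\xi}$ is Schwartz, so it equals $\int\nu(u)e^{-i\xi u}du$ for a Schwartz function $\nu$. Comparing Fourier coefficients shows that
$$R(\theta)=e^{-K\delta}\int\nu(u)\,e^{i\delta Ku}\,F(\theta+\delta u+i\delta)\,du .$$
Now $|\sin\theta|\le(1+|u|)\,w(\theta+\delta u)$. Minkowski's inequality and (A.3) give $\|R\|_*\le Ce^{Jb_\delta-K\delta}$. Together with (A.2), this yields
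$$\sigma_{J,K}\le CJ\|h-h_\delta\|_\infty+Ce^{Jb_\delta-K\delta}.$$

For (i), take $r=1$ and $\delta=M/J$. By (A.1), the first term is $o(1)$ and $Jb_\delta\le\Lambda M+o(1)$. For (ii), take $r=3$ and $\delta=J^{-1/3}$. The first term is again $o(1)$, and $Jb_\delta\le\Lambda J\delta+C$. ∎

## Appendix B. Proof of Theorem 3.11

We first record the properties of $\alpha$ that we need.

**Lemma B.1.** We have $0<\alpha(\tau)<1$ for all $\tau$, and $\alpha(\tau)\to1$ as $\tau\to-\infty$. Moreover, $\alpha(0)^2\le1/(6\sqrt3\,\pi)$.

*Proof.* The Fourier transform of $\operatorname{Ai}$ has modulus one, so the kernel $\operatorname{Ai}(\xi+\eta)$ defines a unitary operator on $L^2(\mathbb R)$. Up to translation, $\mathcal A_\tau$ is its compression to $(\tau/2,\infty)$. This gives the limit.

The compression is nonzero and Hilbert–Schmidt, so its norm is attained. If the norm were one, some nonzero function supported in $[\tau/2,\infty)$ would have its image supported there too. That image is entire, by the decay of $\operatorname{Ai}$, which is a contradiction.

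Finally, the Hilbert–Schmidt norm gives
$$\alpha(0)^2\le\int_0^\infty u\operatorname{Ai}(u)^2du=-\tfrac13\operatorname{Ai}(0)\operatorname{Ai}'(0)=\frac1{6\sqrt3\,\pi}.\qquad∎$$

The numerical bound in the theorem comes from $(1-1/(6\sqrt3\pi))^{-1/2}<1.016$. The case $\tau=+\infty$ follows from Proposition 3.4(ii). The case $\tau=-\infty$ follows from the finite case and Lemma B.1, because $\sigma_{J,K}$ is nonincreasing in $K$. It remains to prove, for finite $\tau$, that $\sigma_{J,K}\to\max_\nu\alpha(\tau\kappa_\nu^{-1/3})$.

**Step 1: reduction to a finite block.** The operator $Ug=\dot x^{1/2}\,g\circ x$ is unitary on $L^2([-1,1])$. Put $\tilde\sigma_{J,K}=\|(I-\mathcal P_K)U\mathcal P_J\|$. Given $\varepsilon>0$, approximate $f^{1/2}$ and $f^{-1/2}$ with uniform relative error $\varepsilon$ by polynomials of some degree $d$. Multiplying $p\in\mathbb P_J$ by these polynomials shows that
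$$\tilde\sigma_{J,K}\le\sigma_{J+d,K}+2\varepsilon,\qquad\sigma_{J,K}\le\tilde\sigma_{J+d,K}+2\varepsilon .$$
A fixed shift of $J$ does not change $\tau$. So it suffices to find the limit of $\tilde\sigma_{J,K}$. Proposition 3.4(ii) also gives $\limsup\tilde\sigma_{J,K}\le Ce^{-\tau}$ along any sequence with parameter $\tau$.

Fix $M>0$, put $R=\lfloor MJ^{1/3}\rfloor$, and let $Z=(\mathcal P_{K+R}-\mathcal P_K)U(\mathcal P_J-\mathcal P_{J-R})$. Then
$$\limsup\big|\tilde\sigma_{J,K}-\|Z\|\big|\le\limsup\big(\tilde\sigma_{J,K+R}+\tilde\sigma_{J-R,K}\big)\le2Ce^{-\tau-M}. \tag{B.1}$$
In the Legendre basis, $Z$ is an $R\times R$ matrix with indices $K<k\le K+R$ and $J-R<j\le J$. All estimates below are uniform over these indices, for which $k-\Lambda j=O(J^{1/3})$.

**Step 2: the entries.** Let $P_k$ be the Legendre polynomial and $\ell_k(\theta)=((k+\frac12)\sin\theta)^{1/2}P_k(\cos\theta)$. A change of variable gives
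$$Z_{kj}=\int_0^\pi\sqrt{h'(\theta)}\,\ell_j(h(\theta))\,\ell_k(\theta)\,d\theta.$$
By [15, Sections 7.3 and 8.21], the $\ell_k$ are uniformly bounded, and
$$\ell_k(\theta)=\sqrt{2/\pi}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\big((k\sin\theta)^{-1}\big).$$
The remainder thus has $L^1$ norm $O(k^{-1}\log k)$. In the product of the two cosines, the term containing the sum of the phases contributes $O(1/J)$ after one integration by parts. Since $h$ is odd,
$$Z_{kj}=\frac1{2\pi}\int_{-\pi}^\pi\sqrt{h'}\,e^{i\Phi}\,d\theta+O\Big(\frac{\log J}J\Big),\qquad\Phi=(k+\tfrac12)\theta-(j+\tfrac12)h(\theta).$$
The integrand is $2\pi$-periodic.

Let $D(\theta)$ be the distance on the circle to $\{\theta_1,\dots,\theta_n\}$. By nondegeneracy, $\Lambda-h'\ge cD^2$ and $|h''|\le CD$. For large $L$, we therefore have $\Phi'\ge cJD^2$ and $|\Phi''|\le CJD$ on the set $D\ge LJ^{-1/3}$. Integration by parts bounds the contribution of this set by $CL^{-2}J^{-1/3}$.

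Near $\theta_\nu$, put $J_\nu=(\kappa_\nu J)^{1/3}$ and $\theta=\theta_\nu+u/J_\nu$. For bounded $u$,
$$\Phi(\theta)=\Phi(\theta_\nu)+\frac{k-\Lambda j}{J_\nu}\,u+\frac{u^3}3+o(1).$$
Let $J\to\infty$ and then $L\to\infty$, and use $\operatorname{Ai}(w)=\frac1{2\pi}\int e^{i(wu+u^3/3)}du$. We find
$$Z_{kj}=\sum_\nu(Y_\nu)_{kj}+o(J^{-1/3}),\qquad(Y_\nu)_{kj}=e^{i\Phi(\theta_\nu)}\frac{\sqrt\Lambda}{J_\nu}\operatorname{Ai}\Big(\frac{k-\Lambda j}{J_\nu}\Big).$$
Since $R=O(J^{1/3})$, it follows that $\|Z-\sum_\nu Y_\nu\|\to0$.

**Step 3: the norm.** For $\nu\ne\nu'$, both $\theta_\nu-\theta_{\nu'}$ and $h(\theta_\nu)-h(\theta_{\nu'})$ are nonzero modulo $2\pi$. Summation by parts shows that the entries of $Y_\nu^*Y_{\nu'}$ and $Y_\nu Y_{\nu'}^*$ are $O(J^{-2/3})$, so these matrices tend to zero in norm. For each fixed $l\ge1$, we thus have
$$(Z^*Z)^l=\sum_\nu(Y_\nu^*Y_\nu)^l+o(1).$$
The norm of the sum lies between $\max_\nu\|Y_\nu\|^{2l}$ and $n\max_\nu\|Y_\nu\|^{2l}$. Since $l$ is arbitrary, $\|Z\|=\max_\nu\|Y_\nu\|+o(1)$.

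The phase in $Y_\nu$ is a product of a row factor and a column factor, so it does not affect the norm. Put $\xi=(k-K)/J_\nu$ and $\eta=\Lambda(J-j)/J_\nu$. These grids have spacings $1/J_\nu$ and $\Lambda/J_\nu$, whose geometric mean is the prefactor $\sqrt\Lambda/J_\nu$. Hence $\|Y_\nu\|$ converges to the norm of the integral operator with kernel $\operatorname{Ai}(\tau\kappa_\nu^{-1/3}+\xi+\eta)$ on the rectangle $[0,M\kappa_\nu^{-1/3}]\times[0,\Lambda M\kappa_\nu^{-1/3}]$. Letting $M\to\infty$ and using (B.1) completes the proof. ∎
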